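# Sparse Covariance Matrix Estimation with Relative Eigenvalue Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract:** The EC2 estimator of Liu, Wang and Zhao attains the minimax spectral norm rate for sparse covariance matrices when that rate is below the least eigenvalue $\delta$ of the true correlation matrix. We construct a sparse, eigenvalue-constrained estimator that attains the same rate without this restriction and obeys a sharper bound in directions of small variance. With $n<d$ observations and $M$ nonzero entries per row, it estimates every quadratic form, and hence every eigenvalue, to small relative error once $n\gtrsim\min\{M^2/\delta^2,\,M\sqrt{d/\delta}\}\log d$. The first term is the EC2 requirement, and the second can be smaller by a power of $d$. We prove that the minimum is optimal up to the logarithm and that EC2 does not attain it. The upper bound extends to $\ell_q$ sparsity and needs only four moments. The estimator is not claimed to be computationally efficient.

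**Keywords and phrases:** sparse covariance matrix, relative spectral error, ill-conditioning, minimax lower bound.

## 1. Introduction

We consider estimating a sparse covariance matrix $\Sigma^*_{\rm cov}\in\mathbb R^{d\times d}$ from $n<d$ independent copies of a random vector $X$. Discriminant analysis, generalized least squares and likelihood evaluation all invert the estimate. They therefore need its small eigenvalues to be accurate as well as positive.

Suppose the $q$-th powers of the absolute off-diagonal correlations sum to at most $M_d$ in each row, where $0\le q<1$. Suppose also that the correlation matrix has least eigenvalue at least $\delta$. Thresholding (Bickel and Levina, 2008; El Karoui, 2008; Rothman et al., 2009) attains the spectral norm rate
$$r:=M_d\Big(\frac{\log d}{n}\Big)^{\frac{1-q}{2}},$$
which Cai and Zhou (2012) proved minimax over a wide range of parameters. Rothman (2012), Xue et al. (2012) and Liu et al. (2014) built positive definiteness into convex programs. The main result of Liu et al. (2014), their Theorem 4.2, gives the EC2 estimator an expected error of order $r$ whenever
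$$n\ge (CM_d/\delta)^{\frac{2}{1-q}}\log d. \tag{1.1}$$

Condition (1.1) says that $r$ is at most a small multiple of $\delta$. Without it, one can still restore definiteness by truncating, shifting or shrinking eigenvalues (Cai and Zhou, 2012; El Karoui, 2008; Choi et al., 2019). An error of size $r$, however, then overwhelms the small eigenvalues. Later extensions to heavy tails (Avella-Medina et al., 2018), operators (Al-Ghattas et al., 2024) and privacy (Kumar et al., 2026) also bound the error by the same amount in all directions. Guarantees free of the condition number are known for sparse *precision* matrices (Misra et al., 2020), which form a different model. For sparse covariance matrices with $n<d$, we know of no relative error bound better than $r/\delta$.

This paper improves on that bound. Our estimator satisfies $\mathbb E\|\widehat\Sigma-\Sigma^*_{\rm cov}\|_2\le Cr$ without (1.1). With high probability it also satisfies
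$$1\wedge\sup_{v\ne0}\frac{|v^T(\widehat\Sigma-\Sigma^*_{\rm cov})v|}{v^T\Sigma^*_{\rm cov}v}\le C\min\left\{\frac r\delta,\ \Big(\frac{M_d^2\,d}{\delta^{1+q}}\Big)^{\frac14}\Big(\frac{\log d}{n}\Big)^{\frac{2-q}{4}}\right\}. \tag{1.2}$$
The results go beyond those of Liu et al. (2014) in three ways.

(1) For $q=0$, the bound (1.2) is minimax up to a factor $\sqrt{\log d}$. So (1.1) is the correct requirement for relative accuracy only when $\delta\gtrsim(M_d^2/d)^{1/3}$.

(2) For every $q$, we determine up to logarithms the values of $\delta$ for which relative consistency is possible with $n=o(d)$. The boundary is $\delta_*=(M_d^2/d^{1-q})^{1/(1+q)}$, whereas (1.1) reaches only $\delta_*^{(1+q)/2}$.

(3) EC2 itself does not achieve this gain. Take $q=0$, bounded $M_d$ and $\delta=d^{-1/2}$. Then EC2 is inconsistent in relative error for all $n<d$, while our estimator is consistent once $n\gg d^{3/4}\log d$.

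Several ingredients are borrowed. Weighting by an inverse pilot estimate goes back to Anderson (1973). Recursive preconditioning appears in Kapralov et al. (2017) and Kamath et al. (2019). Random sparsification is Maurey's method (Pisier, 1981), which Oliveira (2016) applied to quadratic forms. We analyze medians of means by VC dimension, as Depersin (2020) does. The lower bound adapts the row-by-row testing scheme of Cai and Zhou (2012). The new steps are Lemma 3.1 and a least favorable family built from expanders of two different sizes.

Section 2 fixes notation and Section 3 defines the estimator. Section 4 states the upper and lower bounds, and Section 5 concludes. The appendices contain the proofs.

## 2. Notation and Background

We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\Lambda_i$ for the $i$-th largest eigenvalue, and $e_j$ for the coordinate vectors. For $A\succeq0$, let $\|v\|_A^2=v^TAv$. If $A$ has a positive diagonal, ${\rm cor}(A)$ is its correlation matrix and
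$${\rm sp}_q(A):=\max_j\sum_{k\ne j}|{\rm cor}(A)_{jk}|^q,\qquad 0^0:=0 .$$
The true correlation matrix is $\Sigma^*$. The parameter class of Liu et al. (2014) is
$$\mathcal U(\kappa,q,M_d,\delta):=\{\Sigma:\ 0<\Sigma_{jj}\le\kappa\text{ for all }j,\ \ {\rm sp}_q(\Sigma)\le M_d,\ \ \Lambda_{\min}({\rm cor}(\Sigma))\ge\delta\}.$$

### 2.1. Connection between Spectral and Relative Errors

For a symmetric matrix $A$ and $\eta\ge0$, define
$$\mathcal L_\eta(A):=\sup_{v\ne0}\frac{|v^T(A-\Sigma^*_{\rm cov})v|}{v^T(\Sigma^*_{\rm cov}+\eta\,{\rm diag}\,\Sigma^*_{\rm cov})v}.$$
With unit variances, $\eta\mathcal L_\eta(A)$ increases to $\|A-\Sigma^*_{\rm cov}\|_2$ as $\eta\to\infty$. A spectral error of at most $r$ is thus equivalent to $\mathcal L_\eta\le r/\eta$ for all $\eta>0$. We improve this family of inequalities for small $\eta$.

The loss $\mathcal L_0$ is the relative error in (1.2). If $\Lambda_{\min}(\Sigma^*)\ge\delta>0$, then
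$$\mathcal L_\delta\le\mathcal L_0\le2\mathcal L_\delta. \tag{2.1}$$
If $\mathcal L_0(A)\le\varepsilon<1$, then $(1-\varepsilon)\Sigma^*_{\rm cov}\preceq A\preceq(1+\varepsilon)\Sigma^*_{\rm cov}$. Consequently
$$\max_i\Big|\frac{\Lambda_i(A)}{\Lambda_i(\Sigma^*_{\rm cov})}-1\Big|\le\varepsilon,\qquad \frac{\|A^{-1}-(\Sigma^*_{\rm cov})^{-1}\|_2}{\|(\Sigma^*_{\rm cov})^{-1}\|_2}\le\frac{\varepsilon}{1-\varepsilon}. \tag{2.2}$$

### 2.2. The EC2 Estimator

Let $S$ be the sample correlation matrix. EC2 minimizes
$$\tfrac12\|S-\Sigma\|_{\sf F}^2+\lambda\sum_{j\ne k}|\Sigma_{jk}|$$
subject to $\Sigma_{jj}=1$ and $\Lambda_{\min}(\Sigma)\ge\tau$. Rescaling by the sample standard deviations $\widehat\theta_j$ gives $\widehat\Sigma^{\rm EC2}_{\rm cov}$. When the eigenvalue constraint is inactive, the minimizer soft-thresholds the off-diagonal entries of $S$ at level $\lambda$.

## 3. The Proposed Method

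We call the method REC, for Relative Eigenvalue Constraints. It finds the sparsest matrix that matches the observed variances, in relative terms, on a family of low dimensional subspaces. For $P\succ0$ and $J\subset\{1,\dots,d\}$, these subspaces are
$$V(P,J):={\rm span}\{e_j,\ P^{-1}e_j:\ j\in J\}.$$
The matrix $P$ is a regularized pilot estimate, refined in stages on fresh data.

### 3.1. Iterative Preconditioning Algorithm

The inputs are $q$, an eigenvalue floor $\tau\ge0$, and the kurtosis bound $K\ge1$ of Section 4. Neither $M_d$ nor $\delta$ is used. Let $c_1\ge1$ be the absolute constant fixed in Appendix B, and put $c_0=\sqrt{512Kc_1}$.

**Step 1.** Form the centered vectors $Y_i=(X_{2i}-X_{2i-1})/\sqrt2$. Let $T$ be the largest integer with $2^{T+2}\le n$. Take disjoint batches of $n_t=2^t$ vectors for $t=0,\dots,T$, and set
$$\ell_t=\sqrt{\log d/n_t},\qquad\lambda_t=c_0\ell_t.$$

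**Step 2.** For each integer $1\le m\le1/(4\lambda_t^2)$, split batch $t$ into $N=\lceil c_1m\log d\rceil$ groups of size $\lfloor n_t/N\rfloor$. Let $Q_{t,m}(v)$ be the median of the group averages of $(v^TY_i)^2$.

**Step 3.** Start from $\widehat\Sigma_{-1}=I$. Given $\widehat\Sigma_{t-1}$, define
$$P_{t,\gamma}=\widehat\Sigma_{t-1}+\gamma\,{\rm diag}\,\widehat\Sigma_{t-1},\qquad\gamma\in\mathcal G:=\{1,4^{-1},4^{-2},\dots\}\cap[1/d,1].$$
Let $\widehat\Sigma_t$ minimize ${\rm sp}_q(\Sigma)$ over symmetric matrices with positive diagonal, subject to $\Lambda_{\min}({\rm cor}(\Sigma))\ge\tau$ and
$$|v^T\Sigma v-Q_{t,|J|}(v)|\le\lambda_t\sqrt{|J|}\;Q_{t,|J|}(v) \tag{3.1}$$
for all $\gamma\in\mathcal G$, $1\le|J|\le1/(4\lambda_t^2)$ and $v\in V(P_{t,\gamma},J)$. If $\lambda_t^2>1/8$ or the program is infeasible, set $\widehat\Sigma_t=I$.

The output is $\widehat\Sigma:=\widehat\Sigma_T$. Taking $v=e_j$ in (3.1) shows that the feasible set is compact. The objective is lower semicontinuous, so a minimizer exists whenever the program is feasible. We fix a measurable choice.

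### 3.2. Relationship between REC and Thresholding

The directions $e_j$ in (3.1) give entrywise accuracy, which is all that the usual analysis of thresholding uses. The gain comes from the directions $P^{-1}e_j$. They first control each column of the error in the metric $P^{-1}$. A leading generalized eigenvector of the error can then be represented by sampling about $\sqrt{d/\eta}$ columns. The next lemma makes this precise.

**Lemma 3.1.** *Let $\Sigma$ be a correlation matrix, let $\eta,\ell\in(0,1]$ and $a,M\ge1$, and let $P\succeq\Sigma+\eta I$. Put*
$$s=\lceil4M(\ell\sqrt\eta)^{-q}\rceil,\qquad k=\lceil\sqrt{d/\eta}\,\rceil .$$
*Suppose that $\Delta$ is symmetric, that $\max_j\sum_i|\Delta_{ij}|^q\le4M$, and that*
$$|v^T\Delta w|\le a\ell\sqrt{|J|}\,\|v\|_\Sigma\|w\|_\Sigma\quad\text{for all }|J|\le4sk\text{ and }v,w\in V(P,J). \tag{3.2}$$
*Then $\|P^{-1/2}\Delta P^{-1/2}\|_2\le4a\ell\sqrt{sk}$.*

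*Proof.* See Appendix A. □

## 4. Statistical Properties

We work under the following assumptions.

(A1) For all $v\in\mathbb R^d$, $\mathbb E\{v^T(X-\mathbb EX)\}^4\le K(v^T\Sigma^*_{\rm cov}v)^2$.

(A2) $\Sigma^*_{\rm cov}\in\mathcal U(\kappa,q,M_d,\delta)$, with $0\le q<1$, $M_d\ge1$ and $0\le\tau\le\delta$.

(A3) $d>n\ge4$.

Both $M_d$ and $\delta$ may depend on $n$ and $d$. Gaussian vectors satisfy (A1) with $K=3$. Assumption (A1) is not comparable with the marginal sub-Gaussian condition of Liu et al. (2014): it asks for fewer moments, but in all directions. Remark 4.3 returns to this point.

### 4.1. Upper Bounds

For $0<\eta\le1$, define
$$h(\eta):=M_d\sqrt{\frac d{\eta^{1+q}}}\Big(\frac{\log d}n\Big)^{1-\frac q2},\qquad\rho(\eta):=\min\Big\{\frac r\eta,\ \sqrt{h(\eta)}\Big\}.$$

**Theorem 4.1.** *Under (A1) to (A3), there is a constant $C$, depending only on $K$ and $\kappa$, such that the following hold with probability at least $1-d^{-6}$:*

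*(a) ${\rm sp}_q(\widehat\Sigma)\le M_d$ and $\Lambda_{\min}({\rm cor}(\widehat\Sigma))\ge\tau$;*

*(b) $\|\widehat\Sigma-\Sigma^*_{\rm cov}\|_2\le Cr$;*

*(c) $1\wedge\mathcal L_\eta(\widehat\Sigma)\le C\rho(\eta)$ for all $0<\eta\le1$ simultaneously.*

*Moreover, $\mathbb E\|\widehat\Sigma-\Sigma^*_{\rm cov}\|_2\le Cr$. If $\delta>0$, then also $\mathbb E[1\wedge\mathcal L_0(\widehat\Sigma)]\le C\rho(\delta)$.*

*Proof.* See Appendix B. □

Parts (a) and (b) give the conclusions known for EC2, without (1.1). The new content is the second term of $\rho$ in part (c). By (2.1), it yields (1.2) and the following replacement for (1.1).

**Corollary 4.2.** *Assume (A1) to (A3), with $\delta>0$, and let $0<\varepsilon<1$. For a suitable $C=C(K,\kappa)$, suppose that*
$$n\ge\min\left\{\Big(\frac{CM_d}{\varepsilon\delta}\Big)^{\frac2{1-q}},\ \Big(\frac{CM_d^2\,d}{\varepsilon^4\delta^{1+q}}\Big)^{\frac1{2-q}}\right\}\log d.$$
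*Then, with probability at least $1-d^{-6}$, we have $\mathcal L_0(\widehat\Sigma)\le\varepsilon$, and $\widehat\Sigma$ satisfies (2.2).*

**Remark 4.3.** *If $M_d$ and $\kappa$ are known, spectral guarantees proved under other moment conditions can be retained. Given another estimator $\widetilde\Sigma$, output $\widehat\Sigma$ when $\|\widehat\Sigma-\widetilde\Sigma\|_2\le2Cr$, and output $\widetilde\Sigma$ otherwise. The spectral error never exceeds that of $\widetilde\Sigma$ by more than $2Cr$. The output is $\widehat\Sigma$ whenever both errors are at most $Cr$.*

### 4.2. Lower Bounds

For Gaussian observations, let
$$\mathfrak R:=\inf_{\widetilde\Sigma}\ \sup_{\Sigma^*_{\rm cov}\in\mathcal U(\kappa,q,M_d,\delta)}\mathbb E\big[1\wedge\mathcal L_0(\widetilde\Sigma)\big].$$

**Theorem 4.4.** *There are absolute constants $c,d_0>0$ with the following property. Let $d>n$, $d\ge d_0$, $M_d\ge4$ and $0<\delta\le1/2$. Suppose $\varepsilon\in(0,1]$ and $s\ge1$ satisfy $s^{1-q}(\varepsilon\delta)^q\le M_d-3$ and*
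$$n\varepsilon^2\le\Phi(s,\delta):=\min\Big\{\frac{s^2}{\delta^2}\log\Big(e+\frac{d\delta^3}{s^2}\Big),\ s\sqrt{\frac d\delta}\Big\}.$$
*Then $\mathfrak R\ge c\varepsilon$.*

*Proof.* See Appendix C. □

**Corollary 4.5.** *Let $d>n\ge4$, $d\ge d_0$, $M_d\ge4$ and $0<\delta\le1/2$.*

*(a) For $q=0$,*
$$c\min\left\{1,\ \frac{M_d}\delta\sqrt{\frac{\log(e+d\delta^3/M_d^2)}n},\ \Big(\frac{M_d^2d}{\delta n^2}\Big)^{\frac14}\right\}\le\mathfrak R\le C\min\left\{1,\ \frac{M_d}\delta\sqrt{\frac{\log d}n},\ \Big(\frac{M_d^2d\log^2d}{\delta n^2}\Big)^{\frac14}\right\}.$$

*(b) For $0\le q<1$, put $\delta_*=(M_d^2/d^{1-q})^{1/(1+q)}$. If $\delta\le\delta_*$, then $\mathfrak R\ge c$ for every $n<d$. If $\delta/(\delta_*\log^2d)\to\infty$, then $\mathfrak R\to0$ along some sequence $n=o(d)$.*

*Proof.* See Appendix D. □

For $q=0$, the sample size needed for a small constant relative error is therefore as follows, up to a factor $\log d$. In the last row the sample covariance matrix suffices.

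| Least eigenvalue | Sample size |
|---|---|
| $\delta\ge(M_d^2/d)^{1/3}$ | $M_d^2/\delta^2$ |
| $M_d^2/d\le\delta\le(M_d^2/d)^{1/3}$ | $M_d\sqrt{d/\delta}$ |
| $\delta\le M_d^2/d$ | $d$ |

The last result shows that EC2 needs $n\gtrsim\delta^{-2}$ throughout the range $n<d$.

**Proposition 4.6.** *Let the data be Gaussian, with $M_d\ge1$, $0<\delta\le1/2$ and $d>n\ge n_0$. For all nonrandom $\lambda\ge0$ and $\tau\le\delta/2$,*
$$\sup_{\Sigma^*_{\rm cov}\in\mathcal U(\kappa,q,M_d,\delta)}\mathbb E\big[1\wedge\mathcal L_0(\widehat\Sigma^{\rm EC2}_{\rm cov})\big]\ge c\min\Big\{1,\frac1{\delta\sqrt n}\Big\},$$
*where $c,n_0>0$ are absolute constants.*

*Proof.* See Appendix E. □

## 5. Conclusions

A sparse covariance matrix can be estimated accurately in every direction even when its least eigenvalue lies far below the minimax spectral error. For exactly sparse rows, we have determined the required sample size up to one logarithm.

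Two questions remain open. For $q>0$, our bounds agree up to logarithms on the boundary $\delta_*$, but differ by a polynomial factor in an intermediate range above it. Also, REC has a nonconvex objective and exponentially many constraint subspaces. We do not know whether a polynomial time estimator attains (1.2).

## Appendix A: Proof of Lemma 3.1

*Proof.* Write $\|u\|_*^2=u^TP^{-1}u$. Since $P\succeq\Sigma+\eta I$,
$$\|P^{-1}u\|_\Sigma\le\|u\|_*\le\eta^{-1/2}\|u\|_2. \tag{A.1}$$

*Columns.* Fix $j$, and let $u_j=\Delta e_j$ and $\xi=\ell\sqrt\eta$. Split $u_j=u'+u''$, where $u'$ keeps the entries larger than $\xi$ in absolute value. Then $u'$ has at most $4M\xi^{-q}\le s$ nonzero entries, and $\|u''\|_1\le4M\xi^{1-q}\le s\xi$.

Draw $i_1,\dots,i_s$ independently with probabilities proportional to $|u''_i|$, and set
$$\widehat u_j=u'+\frac{\|u''\|_1}s\sum_{p=1}^s{\rm sign}(u''_{i_p})\,e_{i_p}.$$
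If $u''=0$, take $\widehat u_j=u'$. The vector $\widehat u_j$ has at most $2s$ nonzero entries, has mean $u_j$, and satisfies $\mathbb E\|\widehat u_j-u_j\|_2^2\le s\xi^2$. By (A.1),
$$b^2:=\mathbb E\|\widehat u_j\|_*^2\le\|u_j\|_*^2+s\ell^2 .$$

Apply (3.2) with $J={\rm supp}(\widehat u_j)\cup\{j\}$, $v=P^{-1}\widehat u_j$ and $w=e_j$. Since $|J|\le3s$ and $\|e_j\|_\Sigma=1$,
$$\|u_j\|_*^2=\mathbb E\big[(P^{-1}\widehat u_j)^T\Delta e_j\big]\le a\ell\sqrt{3s}\,b .$$
Hence $b^2\le a\ell\sqrt{3s}\,b+s\ell^2$, which gives
$$\mathbb E\|\widehat u_j\|_*^2\le9a^2s\ell^2. \tag{A.2}$$

*The leading eigenvector.* Let $\mu$ be an eigenvalue of $P^{-1/2}\Delta P^{-1/2}$ of largest absolute value. We may assume $\mu\ne0$. Choose $z$ with $\Delta z=\mu Pz$ and $z^TPz=1$. Then $\|z\|_1\le\sqrt{d/\eta}\le k$.

Draw $j_1,\dots,j_k$ independently with probabilities proportional to $|z_j|$. Using an independent sparsification for each draw, set
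$$y=\frac{\|z\|_1}{k\mu}\sum_{p=1}^k{\rm sign}(z_{j_p})\,\widehat u_{j_p}.$$
The vector $y$ has at most $2sk$ nonzero entries, and $\mathbb Ey=\Delta z/\mu=Pz$. Since $\|Pz\|_*=1$, independence and (A.2) give
$$\mathbb E\|y\|_*^2\le1+9a^2sk\ell^2/\mu^2 .$$

Let $y'$ be an independent copy of $y$. Applying (3.2) to the union of their supports, and then (A.1), we obtain
$$|\mu|=|z^T\Delta z|=\big|\mathbb E[(P^{-1}y)^T\Delta P^{-1}y']\big|\le2a\ell\sqrt{sk}\,\Big(1+\frac{9a^2sk\ell^2}{\mu^2}\Big).$$
If $|\mu|\ge3a\ell\sqrt{sk}$, the right side is at most $4a\ell\sqrt{sk}$. Otherwise the conclusion holds already. □

## Appendix B: Proof of Theorem 4.1

*Proof.* Divide each coordinate by its true standard deviation, and transform all matrices and test vectors accordingly. This preserves ${\rm cor}$, $\mathcal L_\eta$, and the form of both $P_{t,\gamma}$ and (3.1). In Steps 1 to 3 we work in these units, so the true covariance is $\Sigma^*$. Put $\Delta_t=\widehat\Sigma_t-\Sigma^*$, and let $r_t,h_t$ denote $r,h$ with $n_t$ in place of $n$.

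*Step 1: the truth is feasible.* Fix $t$, $\gamma$ and $J$ with $m=|J|\le1/(4\lambda_t^2)$, and condition on the earlier batches. Then $V=V(P_{t,\gamma},J)$ is a fixed subspace of dimension at most $2m$. There are $N\le n_t$ groups, each of size $b\ge n_t/(4c_1m\log d)$.

By (A1), $\mathbb E(v^TY_i)^4\le2K\|v\|_{\Sigma^*}^4$. Call a group *bad for $v$* if its average of $(v^TY_i)^2$ differs from $\|v\|^2_{\Sigma^*}$ by more than $\sqrt{32K/b}\,\|v\|^2_{\Sigma^*}$. By Chebyshev's inequality, this has probability at most $1/16$.

We use two standard facts.

- A class of sets with $p$ real parameters, defined by a bounded number of polynomial inequalities of bounded degree, has VC dimension $O(p)$ (Goldberg and Jerrum, 1995).
- For $N$ independent observations and a class of VC dimension $p$, the expected uniform deviation of frequencies from probabilities is $O(\sqrt{p/N})$ (Vershynin, 2018, Theorem 8.3.23).

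The bad events are defined by two polynomial inequalities of degree four, with parameter $v\in V$. By these facts and the bounded differences inequality, with probability at least $1-e^{-N/32}$ the fraction of bad groups is at most
$$\tfrac1{16}+O(\sqrt{m/N})+\tfrac18\qquad\text{for all }v\in V.$$
Fix $c_1$ so large that this is below $1/2$ and $e^{-N/32}\le d^{-10m}$. The choice of $c_0$ gives $\sqrt{32K/b}\le\lambda_t\sqrt m/2$. Therefore
$$\big|Q_{t,m}(v)-\|v\|_{\Sigma^*}^2\big|\le\tfrac12\lambda_t\sqrt m\,\|v\|_{\Sigma^*}^2\qquad\text{for all }v\in V. \tag{B.1}$$
A union bound over $t,\gamma,J$ has total failure probability at most $d^2\sum_{m\ge1}d^{-9m}\le d^{-6}$. We work on the event that all the inequalities (B.1) hold.

Suppose $\lambda_t^2\le1/8$. Since $\lambda_t\sqrt m\le1/2$, (B.1) places $Q_{t,m}(v)$ between $3/4$ and $5/4$ times $\|v\|_{\Sigma^*}^2$. So $\Sigma^*$ is feasible, and ${\rm sp}_q(\widehat\Sigma_t)\le M_d$. Combining (3.1) with (B.1) and polarizing gives
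$$|v^T\Delta_tw|\le2\lambda_t\sqrt{|J|}\,\|v\|_{\Sigma^*}\|w\|_{\Sigma^*},\qquad v,w\in V(P_{t,\gamma},J),\quad|J|\le\frac1{4\lambda_t^2}. \tag{B.2}$$

*Step 2: the spectral bound.* Suppose again that $\lambda_t^2\le1/8$. By (B.2), $|(\Delta_t)_{jj}|\le2\lambda_t\le1$ and $|(\Delta_t)_{ij}|\le3\lambda_t$. In particular, the diagonal entries of $\widehat\Sigma_t$ are at most 2. Hence
$$\max_j\sum_i|(\Delta_t)_{ij}|^q\le1+2^qM_d+M_d\le4M_d. \tag{B.3}$$
Bounding the spectral norm by the largest absolute row sum, we get
$$\|\Delta_t\|_2\le4M_d(3\lambda_t)^{1-q}\le12c_0r_t. \tag{B.4}$$

*Step 3: induction over batches.* Let $C_*=3000c_0$ and $c_*=(4C_*)^{-2}$. We claim that, for all $t\le T$ and $\eta\in(0,1]$,
$$h_t(\eta)\le c_*\quad\Longrightarrow\quad\mathcal L_\eta(\widehat\Sigma_t)\le C_*\sqrt{h_t(\eta)}. \tag{B.5}$$

The hypothesis implies $\ell_t^2\le c_*$, and so $\lambda_t^2\le1/8$. It fails at $t=0$ because $\ell_0>1$, which starts the induction. Since $n_t<d$, we have $\ell_t\sqrt d\ge1$. Under the hypothesis it follows that $h_t(\eta)\ge r_t$ and $h_t(\eta)\ge(d\eta)^{-1/2}$. In particular, $\eta\ge1/d$.

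If $\eta>1/4$, then (B.4) gives $\mathcal L_\eta(\widehat\Sigma_t)\le48c_0r_t\le C_*\sqrt{h_t(\eta)}$.

If $\eta\le1/4$, choose $\gamma\in\mathcal G$ with $4\eta\le\gamma<16\eta$. Then
$$h_{t-1}(\gamma)\le2^{1-q/2}\,4^{-(1+q)/2}\,h_t(\eta)\le c_* .$$
By induction, $\pm\Delta_{t-1}\preceq\frac14(\Sigma^*+\gamma I)$, and hence $|(\Delta_{t-1})_{jj}|\le1/2$. Now
$$P_{t,\gamma}=(\Sigma^*+\gamma I)+\Delta_{t-1}+\gamma\,{\rm diag}\,\Delta_{t-1},$$
so $P:=4P_{t,\gamma}$ satisfies
$$\Sigma^*+\eta I\preceq P\preceq7(\Sigma^*+\gamma I)\preceq112(\Sigma^*+\eta I).$$

Apply Lemma 3.1 with this $P$, and with $\ell=\ell_t$, $M=M_d$ and $a=2c_0$. Its integers satisfy $sk\ell_t^2\le10h_t(\eta)$. Since $160c_0^2c_*\le1$, we have $4sk\le1/(4\lambda_t^2)$. The hypotheses of the lemma thus follow from (B.2) and (B.3). We conclude that
$$\mathcal L_\eta(\widehat\Sigma_t)\le112\cdot8c_0\sqrt{10h_t(\eta)}\le C_*\sqrt{h_t(\eta)},$$
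which proves (B.5).

*Step 4: conclusion.* We return to the original units. Since $n_T>n/8$, we have $r_T\le\sqrt8\,r$ and $h_T\le8h$.

Suppose $\lambda_T^2\le1/8$. Part (a) follows from Step 1. The bound (B.4) gives part (b), with a factor $\kappa$, and also $\mathcal L_\eta\le Cr/\eta$. The inequality $1\wedge\mathcal L_\eta\le C\sqrt{h(\eta)}$ follows from (B.5) if $h_T(\eta)\le c_*$, and is trivial otherwise. This proves (c).

Suppose $\lambda_T^2>1/8$. Then $\widehat\Sigma=I$ and $h(\eta)\ge r\ge M_d/C$. So (a) and (c) are trivial, and (b) follows from $\|\Sigma^*_{\rm cov}\|_2\le\kappa(1+M_d)$. In this case no exceptional event is involved.

It remains to bound the expectations when $\lambda_T^2\le1/8$. By (3.1), we always have
$$\|\widehat\Sigma\|_2\le1+\tfrac32\sum_jQ_{T,1}(e_j).$$
A median of nonnegative numbers is at most twice their mean, so (A1) gives $\mathbb E\|\widehat\Sigma-\Sigma^*_{\rm cov}\|_2^2\le Cd^2$. By the Cauchy–Schwarz inequality, the exceptional event contributes at most $Cd^{-2}$ to the spectral risk. It contributes at most $d^{-6}$ to the truncated relative risk. Both $r$ and $\rho(\delta)$ are at least $d^{-1/2}$, so the claims follow from (b), (c) and (2.1). □

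## Appendix C: Proof of Theorem 4.4

*Proof.* The loss is scale invariant, so we take $\kappa=1$.

*Step 1: parameters.* Let $D=4096$ and $d_0=2D$, and put
$$\delta'=\max\{\delta,D/d\},\qquad s'=\big\lfloor\min\{s,\sqrt{d\delta'/D}\}\big\rfloor\ge1 .$$
Replacing $\delta$ by $\delta'$ shrinks the class. The inequality $s'^{\,1-q}(\varepsilon\delta')^q\le M_d-3$ still holds, because $s'=1$ whenever $\delta'>\delta$.

If $\delta'=\delta$ and $s'=\lfloor s\rfloor$, then $\Phi(s',\delta')\ge\Phi(s,\delta)/4$. Otherwise $s'\ge\frac12\sqrt{d\delta'/D}$, and then $\Phi(s',\delta')\ge d/(4D)$. Dropping the primes and using $n<d$, we may assume that $s$ is an integer and
$$Ds^2\le d\delta,\qquad n\varepsilon^2\le4D\,\Phi(s,\delta).$$

Let $B_1$ be the largest even integer not exceeding $2/\delta$. Let $B_2$ be the largest even integer not exceeding $\min\{2/\delta,\sqrt{d\delta}/(16s)\}$. Both are at least 4. Define
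$$m_1=\lfloor d/(2B_1)\rfloor,\qquad m_2=\lfloor d/(8B_2)\rfloor,\qquad d_i=m_iB_i,\qquad k=sB_2 .$$
Then $d/4\le d_1\le d/2$, $\,d/16\le d_2\le d/8$ and $m_1\ge d\delta/8\ge20k^2$. For an absolute constant $c'>0$,
$$s^2B_1B_2\log\Big(1+\frac{m_1}{20k^2}\Big)\ge c'\,\Phi(s,\delta). \tag{C.1}$$
Indeed, if $\sqrt{d\delta}/(16s)\le2/\delta$, then $s^2B_1B_2\ge s\sqrt{d/\delta}/32$ and the logarithm is at least $\log2$. Otherwise $B_1=B_2\ge1/\delta$ and $m_1/(20k^2)\ge\max\{1,d\delta^3/(640s^2)\}$.

*Step 2: the base matrix.* There is an absolute constant $g\in(0,1]$ such that, for every even $B\ge4$, some 3-regular graph on $B$ vertices has second largest adjacency eigenvalue at most $3(1-g)$. For large $B$ this follows from Friedman (2008). For the finitely many other $B$, any connected 3-regular graph will do.

With $G_B$ the adjacency matrix, set
$$A_B=I-\tfrac13(1-2\delta)G_B .$$
This is a correlation matrix with $A_B\mathbf 1=2\delta\mathbf 1$, and its other eigenvalues are at least $\max\{g,2\delta\}$. The Neumann series shows that $A_B^{-1}$ has nonnegative entries. When $\delta B\le2$, the spectral decomposition gives
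$$0\le(A_B^{-1})_{ij}\le\frac1{2\delta B}+\frac1g\le\frac3{g\delta B}. \tag{C.2}$$

Let $\Sigma_0$ be block diagonal, with $m_1$ *left* blocks $A_{B_1}$, $m_2$ *right* blocks $A_{B_2}$, and the identity on the remaining coordinates. Write $A_L$ for its left part. We have $\Sigma_0\succeq2\delta I$.

*Step 3: the prior.* A *configuration* assigns to each right block $b$ a set $S_b$ of $k$ left coordinates lying in distinct left blocks, with no coordinate used more than $s$ times in total.

Whatever the other sets are, at most $m_2k/s=d_2\le d_1/2$ left coordinates are used $s$ times by them. So at least $d_1/2$ coordinates, in at least $m_1/2\ge k$ blocks, remain *free* for $S_b$. In particular, configurations exist. Choose one uniformly, and choose independent uniform signs $\sigma_b$.

Put $\xi=c_2\varepsilon\delta/s$, where $c_2\le g/5$ is a small absolute constant. Assign the elements of $S_b$, in increasing order, to the $B_2$ coordinates of block $b$, with $s$ elements for each coordinate. Let $F_b\in\mathbb R^{d_1\times B_2}$ have entry $\xi$ at the assigned pairs and zero elsewhere. Let $E_b$ be the symmetric $d\times d$ matrix containing $F_b$ and $F_b^T$ in the corresponding positions. Define
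$$\Sigma=\Sigma_0+\sum_b\sigma_bE_b .$$

Any partial sum of the $\sigma_bE_b$ has at most $s$ nonzero entries per row, so its norm is at most $s\xi\le\delta/5$. Thus $\Sigma\succeq\delta I$ and ${\rm sp}_q(\Sigma)\le3+s\xi^q\le M_d$. The prior is therefore supported on the class. We take the mean to be zero.

*Step 4: no sign can be recovered.* Fix $b$ and condition on all the other sets and signs. Write
$$\Sigma=\big(\tfrac12\Sigma_0+\sigma_bE_b\big)+\Big(\tfrac12\Sigma_0+\sum_{b'\ne b}\sigma_{b'}E_{b'}\Big).$$
Both summands are positive definite, and the second is known. The data can thus be generated by adding independent noise of known law to a sample whose covariance is the first summand.

Let $\mathbb P_\pm$ be the law of that sample when $\sigma_b=\pm1$, averaged over $S_b$. Let $\mathbb P_0=N(0,\Sigma_0/2)^{\otimes n}$. For symmetric $U,U'$ of norm at most $1/2$, Gaussian integration gives
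$$\int\frac{dN(0,I+U)\;dN(0,I+U')}{dN(0,I)}=\det(I-UU')^{-1/2}.$$
After whitening by $\Sigma_0/2$, the block structure of $E_b$ yields
$$1+\chi^2(\mathbb P_\pm\|\mathbb P_0)=\mathbb E\det(I-H)^{-n},\qquad H=4A_{B_2}^{-1}F_b^TA_L^{-1}F_b' .$$
Here $F_b'$ comes from a conditionally independent copy $S_b'$ of $S_b$.

Let $Z$ be the number of left blocks that meet both $S_b$ and $S_b'$. By (C.2), $H$ is entrywise nonnegative and is bounded entrywise by
$$\frac{12}{g\delta B_2}\,\mathbf 1\mathbf 1^TF_b^TA_L^{-1}F'_b .$$
This matrix has rank at most one. By (C.2) again, its trace is at most $\beta Z$, where
$$\beta=\frac{36\xi^2}{g^2\delta^2B_1B_2}.$$
Hence ${\rm tr}(H^p)\le(\beta Z)^p$ for all $p\ge1$. Also $\beta Z\le\beta k\le1/2$. Therefore
$$\det(I-H)^{-1}=\exp\Big(\sum_{p\ge1}\frac{{\rm tr}(H^p)}p\Big)\le e^{2\beta Z}.$$

We next bound the exponential moment of $Z$. Let $f_i\le B_1$ be the number of free coordinates in left block $i$, so that $\sum_if_i\ge m_1B_1/2$. The probability that $S_b$ meets a given set of $k$ blocks is proportional to the product of their $f_i$.

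Let $\mathsf e_p$ be the $p$-th elementary symmetric polynomial in the $f_i$. For $1\le p\le k$,
$$p\,\mathsf e_p\ge\Big(\sum_if_i-kB_1\Big)\mathsf e_{p-1}\ge\tfrac14m_1B_1\,\mathsf e_{p-1}.$$
So $S_b$ meets $p$ specified blocks with probability at most $B_1^p\,\mathsf e_{k-p}/\mathsf e_k\le(4k/m_1)^p$. Conditioning on $S_b'$ and expanding over subsets of its blocks gives
$$\mathbb Ee^{2n\beta Z}\le\Big(1+\frac{4k}{m_1}\big(e^{2n\beta}-1\big)\Big)^k .$$

By (C.1), a sufficiently small $c_2$ ensures that
$$2n\beta=\frac{72c_2^2\,n\varepsilon^2}{g^2s^2B_1B_2}\le\log\Big(1+\frac{m_1}{20k^2}\Big).$$
Then $\chi^2(\mathbb P_\pm\|\mathbb P_0)\le e^{1/5}-1<1/4$. Each of $\mathbb P_\pm$ is thus within total variation distance $1/4$ of $\mathbb P_0$. It follows that every estimate of $\sigma_b$ is wrong with probability at least $1/4$.

*Step 5: from signs to relative error.* Let $u$ be the indicator of the left coordinates, and $\mathbf 1_b$ the indicator of right block $b$. Then $u^T\Sigma\mathbf 1_b=\sigma_bk\xi$. Given a symmetric estimator $\widetilde\Sigma$, estimate $\sigma_b$ by the sign of $u^T\widetilde\Sigma\mathbf 1_b$. Let $W$ be the number of wrong signs, so that $\mathbb EW\ge m_2/4$.

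Take $v=\sum_b\pm\mathbf 1_b$, with signs matching those of $u^T(\widetilde\Sigma-\Sigma)\mathbf 1_b$. Since $u^T\Sigma u=2\delta d_1$ and $v^T\Sigma v=2\delta d_2$,
$$\mathcal L_0(\widetilde\Sigma)\ge\frac{|u^T(\widetilde\Sigma-\Sigma)v|}{2\delta\sqrt{d_1d_2}}\ge\frac{2k\xi W}{\delta d}.$$
The right side is at most 1. Its expectation is at least $sd_2\xi/(2\delta d)\ge c_2\varepsilon/32$, which proves the theorem. □

## Appendix D: Proof of Corollary 4.5

*Proof.* (a) The upper bound is Theorem 4.1. For the lower bound, apply Theorem 4.4 with $s=M_d-3\ge M_d/4$ and $\varepsilon=1\wedge\sqrt{\Phi(s,\delta)/n}$.

(b) If $\delta\le\delta_*$, take $\varepsilon=1/4$ and $s=\max\{1,\sqrt{d\delta}/4\}$. Then
$$s^{1-q}(\varepsilon\delta)^q\le\max\{1,M_d/4\}\le M_d-3,\qquad\Phi(s,\delta)\ge d/16\ge n\varepsilon^2,$$
so Theorem 4.4 applies.

For the other assertion, let $w=\delta/(\delta_*\log^2d)\to\infty$. Once $w\ge1$, for $n<d$ we have
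$$h(\delta)=\Big(\frac{\delta_*}\delta\Big)^{\frac{1+q}2}\Big(\frac{d\log d}n\Big)^{1-\frac q2}\le\frac d{n\sqrt w}.$$
Take $n=\lceil dw^{-1/4}\rceil$ and apply Theorem 4.1. □

## Appendix E: Proof of Proposition 4.6

*Proof.* By scale invariance, take $\kappa=1$ and unit variances. Let $\mathcal A$ be the event $\mathcal L_0(\widehat\Sigma^{\rm EC2}_{\rm cov})\le1/4$. Outside $\mathcal A$, the truncated loss is at least $1/4$.

On $\mathcal A$, each $\widehat\theta_j^{\,2}$ lies in $[3/4,5/4]$, and the estimated correlation matrix has least eigenvalue at least $3\delta/5>\tau$. The eigenvalue constraint is then inactive, so EC2 equals soft-thresholding.

Suppose first that $\lambda\le n^{-1/2}$, and take $\Sigma^*=I$. The variables $S_{1j}$, $j\ge2$, are independent and identically distributed, and $\sqrt nS_{12}$ converges in law to $N(0,1)$. For large $n$, with probability at least $1/2$, at least $c'd$ of them exceed $2/\sqrt n$, where $c'>0$ is absolute. If $\mathcal A$ also occurs, the first row of the error matrix has Euclidean norm at least $\frac34\sqrt{c'd/n}\ge\frac34\sqrt{c'}$.

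Suppose next that $\lambda>n^{-1/2}$. Take $\Sigma^*_{12}=\Sigma^*_{21}=1-\delta$, with all other correlations zero, and let $v=e_1-e_2$. Write $S_{\rm cov}$ for the sample covariance matrix. For large $n$, the central limit theorem shows that with probability at least $1/2$,
$$S_{12}\ge1/4\qquad\text{and}\qquad v^TS_{\rm cov}v\ge2\delta(1-n^{-1/2}).$$
If $\mathcal A$ also occurs, then
$$v^T\widehat\Sigma^{\rm EC2}_{\rm cov}v=v^TS_{\rm cov}v+2\widehat\theta_1\widehat\theta_2\min\{\lambda,S_{12}\}\ge2\delta(1-n^{-1/2})+\tfrac32n^{-1/2}.$$
Since $v^T\Sigma^*v=2\delta\le1$, the relative error is at least $1/(4\delta\sqrt n)$. The two cases together prove the claim. □
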